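# MINIMAX DISCRIMINANT ANALYSIS OF NON-GAUSSIAN VECTOR LINEAR PROCESSES: EIGENVALUES, DETERMINANTS AND THE FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the classification of a vector linear process into one of two categories with known, smooth, positive definite spectral density matrices $g$ and $g+n^{-1/2}(D+o(1))$. The causal filter and the law of the i.i.d. innovations are unknown. We determine the limiting minimax misclassification probability over all classifiers, when a norm of the filter and the $L^r$ norm of the innovations are at most $M$, and $M\to\infty$ after $n\to\infty$. If non-invertible filters are allowed, the answer changes at four moments. For $r>4$ it is a function of the ordered eigenvalues of $g^{-1}D$. For $2<r\le4$ it depends only on their sum, that is, on the determinant of the spectral ratio. Invertible filters give a third value, for every $r>2$. Whenever these values are below $1/2$, the first is attained by an adaptive rule, and the other two by Akashi's empirical likelihood classifier with explicit score functions. The three values coincide for scalar processes. For $r>4$, coin tossing is asymptotically minimax exactly when the characteristic polynomial of $g^{-1}D$ does not depend on the frequency.

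## 1 Introduction

In discriminant analysis of time series, a stretch $X(1),\dots,X(n)$ of an $s$-dimensional stationary process has to be assigned to one of two categories $\Pi_1$ and $\Pi_2$. We write $\Pr(k|j)$ for the probability of choosing $\Pi_k$ when $\Pi_j$ is true. The categories are commonly described by spectral density matrices. For Gaussian processes these determine the likelihood ratio, and hence the best rule. For other processes they do not even determine the error of a given rule. Zhang and Taniguchi [23] studied a Whittle likelihood ratio type statistic under contiguous categories, and gave conditions for *non-Gaussian robustness*, meaning that the limit of $\Pr(k|j)$ is free of the fourth order cumulants (see also Hosoya and Taniguchi [14] and Kakizawa [15]).

Akashi [1] built a classifier from the frequency domain empirical likelihood of Monti [19] and Ogata and Taniguchi [21]. He showed that it is always non-Gaussian robust for scalar linear processes. For vector processes he obtained robustness only with an innovation-free parameter and a correctly specified score function. The same contrast is familiar elsewhere. Scalar ratio statistics have no cumulant term (Dahlhaus and Janas [9], Nordman and Lahiri [20]), whereas even the cross-correlations of a vector linear process can have one (Meyer and Kreiss [17], Meyer and Paparoditis [18]).

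These results, which are the closest to ours, describe particular statistics. They leave open whether the gap between scalar and vector processes is a defect of the statistics or belongs to the problem. A classifier is free to trim, to estimate the innovation density, or to identify a non-invertible filter from higher order moments, as in Gouriéroux, Monfort and Renne [11]. We therefore have two aims:

(I) To find the smallest worst-case misclassification probability that any classifier can achieve when only the two spectral density matrices are known.

(II) To decide whether the empirical likelihood classifier achieves it.

Let $g_1$ and $g_1+n^{-1/2}(D+o(1))$ be the two spectral density matrices, and let $\nu_1(\omega)\ge\dots\ge\nu_s(\omega)$ be the eigenvalues of $g_1(\omega)^{-1}D(\omega)$. Under the assumptions of Section 2, the answer to (I) is $\Phi(-\Delta/2)$, where

$$
\Delta^2=\frac12\sum_{j=1}^s\operatorname{var}(\nu_j)\quad\text{if }r>4,\qquad\quad
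\Delta^2=\frac1{2s}\operatorname{var}\Big(\sum_{j=1}^s\nu_j\Big)\quad\text{if }2<r\le4 .
$$

Here $r$ is the order of the innovation moment that is kept bounded, and var is the variance over a uniformly distributed frequency. Thus the gap belongs to the problem, and its size jumps at four moments. For (II), we show that Akashi's statistic with an explicit score function is minimax in the second case, and also over invertible processes. We are not aware of earlier lower bounds of this kind. Minimax detection as in Zhang and Poor [24] treats the opposite situation, in which the process is Gaussian and its spectrum is uncertain.

Several of our tools are borrowed. All-pass (Blaschke) factors describe non-invertible representations as in Lippi and Reichlin [16]. Local asymptotic normality is proved along the lines of Swensen [22]. The tilted submodels are those of the efficiency theory for moment restrictions (cf. Chamberlain [8]), and hiding part of a moment in rare events goes back to Bahadur and Savage [3]. The new step for $r\le4$ is to hide a part of the innovation covariance behind two slightly different all-pass factors. This cancels the whole traceless part of the spectral difference.

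Section 2 formulates the problem and Section 3 defines the classifiers. Section 4 states the minimax theorems, and Section 5 determines the best non-Gaussian robust performance. Section 6 gives examples. All proofs are in Section 7.

We write $M'$, $M^*$ and $\|M\|_E$ for the transpose, the conjugate transpose and the Frobenius norm of a matrix $M$, and $M^{-*}=(M^*)^{-1}$. The standard normal distribution function is $\Phi$. For a real function $\varphi$ on $[-\pi,\pi]$, $\bar\varphi$ and $\operatorname{var}(\varphi)$ are its mean and variance under $d\omega/2\pi$. Let $\mathcal A$ be the Banach algebra of functions $A(\omega)=\sum_{j\in\mathbb Z}[A]_je^{ij\omega}$ with real $s\times s$ coefficients and

$$\|A\|_{\mathcal A}=\sum_j(1+|j|)\,\|[A]_j\|_E<\infty .$$

The subalgebra $\mathcal A_+$ is defined by $[A]_j=0$ for $j<0$. We put $\langle A,B\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}\operatorname{tr}[A^*B]\,d\omega$ and $\|A\|^2=\langle A,A\rangle$.

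## 2 Fundamental Setting

A linear process is a pair $(H,F)$, standing for

$$X(t)=\sum_{j=0}^\infty[H]_j\,e(t-j),\qquad t\in\mathbb Z .$$

Here $H\in\mathcal A_+$, and the $e(t)$ are i.i.d. with a law $F$ on $\mathbb R^s$ that has mean $0$ and covariance matrix $I$. We multiply all spectral densities and periodograms by $2\pi$. The spectral density matrix is then $HH^*$, and the periodogram is

$$I_n(\omega)=d(\omega)d(\omega)^*,\qquad d(\omega)=n^{-1/2}\sum_{t=1}^nX(t)e^{it\omega}.$$

The process is *invertible* if $H^{-1}\in\mathcal A_+$. As in the model of [1], this is not required in general. If $F$ has fourth moments, its kurtosis $\kappa(F)$ is the least $\kappa\ge0$ such that

$$\operatorname{Var}(e'Ce)\le(2+\kappa)\|C\|_E^2\quad\text{for all real symmetric }C .$$

The category $\Pi_k$ has spectral density matrix $g_{k,n}$, where $g_{1,n}=g_1$. The following is assumed throughout.

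**Assumption 1.**

(i) $g_1=GG^*$ with $G,G^{-1}\in\mathcal A_+$.

(ii) $g_{2,n}=g_1+n^{-1/2}D_n$, where $D_n$ is Hermitian and $D_n\to D$ in $\mathcal A$.

This covers, for example, contiguous members of a smooth stable and invertible vector ARMA family. Put

$$\Lambda_n=G^{-1}D_nG^{-*},\qquad \Lambda=G^{-1}DG^{-*},\qquad \tau=s^{-1}\operatorname{tr}\Lambda .$$

The eigenvalues of $\Lambda$ are $\nu_1\ge\dots\ge\nu_s$. Note that $s\tau=\lim\sqrt n\,\log\det(g_1^{-1}g_{2,n})$. Define nonnegative numbers by

$$
\Delta_{\rm inv}^2=\tfrac12\|\Lambda-[\Lambda]_0\|^2,\qquad
\Delta_{\rm eig}^2=\tfrac12\sum_j\operatorname{var}(\nu_j),\qquad
\Delta_{\det}^2=\tfrac s2\operatorname{var}(\tau),
$$

$$
\Delta_\kappa^2=\Delta_{\rm eig}^2+\frac1{2+\kappa}\sum_j\bar\nu_j^{\,2}\qquad(0\le\kappa<\infty).
$$

The value $\Delta_0^2=\|\Lambda\|^2/2$ is the usual Gaussian distance. The Cauchy–Schwarz inequality and Lemma 2(i) below give

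$$\Delta_{\det}\le\Delta_{\rm eig}\le\Delta_{\rm inv}\le\Delta_0 .$$

For $r>2$ and $M<\infty$, let

$$\mathcal C_{k,n}(r,M)=\big\{(H,F):\ HH^*=g_{k,n},\ \ \|H\|_{\mathcal A}\le M,\ \ (E|e|^r)^{1/r}\le M\big\}.$$

The minimax misclassification probability is

$$
\rho_n(r,M)=\inf\ \frac12\Big\{\sup_{\mathcal C_{1,n}(r,M)}\Pr(2|1)+\sup_{\mathcal C_{2,n}(r,M)}\Pr(1|2)\Big\}.
$$

The infimum is over all, possibly randomized, classifiers based on $X(1),\dots,X(n)$. We write $\rho(r)=x$ if

$$\lim_{M\to\infty}\liminf_{n\to\infty}\rho_n(r,M)=\lim_{M\to\infty}\limsup_{n\to\infty}\rho_n(r,M)=x .$$

We define $\rho^{\rm inv}(r)$ in the same way with both classes restricted to invertible processes, and $\rho^\kappa(r)$ with both restricted by $\kappa(F)\le\kappa$.

## 3 Classification statistics

Let $\lambda_t=2\pi t/n$. Given a score function $f(\omega;\theta)$, the statistic of [1] is

$$ELR(\theta_1:\theta_2)=\frac2n\log\frac{R(\theta_1)}{R(\theta_2)},$$

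where

$$R(\theta)=\max\Big\{\prod_{t=1}^nnw_t:\ w_t\ge0,\ \sum_tw_t=1,\ \sum_tw_t\,\frac{\partial}{\partial\theta}\operatorname{tr}[f(\lambda_t;\theta)^{-1}I_n(\lambda_t)]=0\Big\}.$$

It selects $\Pi_1$ when it is positive, and $\Pi_2$ otherwise. We set $R(\theta)=0$ if the constraints cannot be met, and select $\Pi_2$ if both ratios vanish.

Let $\Xi$ be one of

$$\Xi_{\rm inv}=\Lambda-[\Lambda]_0,\qquad \Xi_{\det}=(\tau-\bar\tau)I .$$

For real $\theta$ near $0$ we use the score function

$$
f(\omega;\theta)=G(I+\theta Z)(I+\theta Z)^*G^*,\qquad Z(\omega)=\sum_{j\ge1}[\Xi]_je^{ij\omega}.\tag{1}
$$

It has the innovation-free form required in [1]. In general it does not contain $g_{2,n}$, and this misspecification is deliberate.

Our second classifier estimates its weight function from the data. For Hermitian $A\in\mathcal A$ put

$$J_n(A)=\frac1n\sum_{t=1}^n\operatorname{tr}[A(\lambda_t)I_n(\lambda_t)].$$

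Fix integers $L,b$ and a number $\eta>0$. Let $\mathcal T_L$ be the space of Hermitian trigonometric polynomials in $\mathcal A$ of degree at most $L$. Cut the sample into $\lfloor n/b\rfloor$ consecutive blocks of length $b$, compute $\sqrt b\,J_b(A)$ from each block, and let $\hat Q(A)$ be the sample variance of these numbers. Define

$$
\hat A=\operatorname*{argmax}_{A\in\mathcal T_L}\big\{2\langle A,D\rangle-\hat Q(A)-2\eta\|A\|^2\big\},\qquad
T_n=\frac{\sqrt n\,\{J_n(\hat A)-\langle\hat A,g_1\rangle\}}{\langle\hat A,D\rangle}.\tag{2}
$$

If $D\ne0$, the denominator is positive for all large $L$. The *adaptive rule* selects $\Pi_2$ when $T_n>1/2$. It combines optimal weighting of moment conditions (Hansen [12]) with a subseries variance estimator (Carlstein [7]).

## 4 Main results

**Theorem 1.** *Under Assumption 1, the following hold.*

(i) *For every $r>2$, $\ \rho^{\rm inv}(r)=\Phi(-\Delta_{\rm inv}/2)$.*

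(ii) *For every $r>4$, $\ \rho(r)=\Phi(-\Delta_{\rm eig}/2)$. Moreover, $\rho^\kappa(r)=\Phi(-\Delta_\kappa/2)$ for every $\kappa\in[0,\infty)$.*

(iii) *For every $r\in(2,4]$, $\ \rho(r)=\Phi(-\Delta_{\det}/2)$.*

Part (i) serves as a benchmark: for invertible processes, only the information in the innovation covariance is lost. Parts (ii) and (iii) show that much more can be lost without invertibility. The next two theorems exhibit minimax classifiers.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $r>2$, $M<\infty$ and $\sqrt n\,\theta_n\to1$, and classify by $ELR(0:\theta_n)$ with the score function* (1).

(i) *If $\Xi=\Xi_{\det}\ne0$, then $\Pr(2|1)$ and $\Pr(1|2)$ converge to $\Phi(-\Delta_{\det}/2)$, uniformly over $\mathcal C_{1,n}(r,M)$ and $\mathcal C_{2,n}(r,M)$ respectively.*

(ii) *If $\Xi=\Xi_{\rm inv}\ne0$, they converge to $\Phi(-\Delta_{\rm inv}/2)$, uniformly over the invertible members of these classes.*

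The values $0$ and $n^{-1/2}(1+o(1))$ are the pivotal quantities of the two categories in the sense of [1]. Theorem 2 needs only $2+\varepsilon$ moments, whereas [1] assumes that all moments exist.

**Theorem 3.** *Suppose that Assumption 1 holds and $D\neq0$. There are deterministic sequences $L_n,b_n,\eta_n$ such that the adaptive rule satisfies, for every $r>4$ and $M<\infty$,*

$$\limsup_{n\to\infty}\ \sup_{(H,F)\in\mathcal C_{1,n}(r,M)}\big\{\Pr(2|1)-\Phi(-\Delta_{\kappa(F)}/2)\big\}\le0 ,$$

*and likewise for $\Pr(1|2)$ over $\mathcal C_{2,n}(r,M)$.*

Thus a single rule attains all the values in Theorem 1(ii), without knowledge of $r$, $M$ or $\kappa$.

**Remark.** The least favourable laws in Theorem 1(iii) have bounded fourth moments, but their fourth powers are not uniformly integrable. This is why $r=4$ falls on the side of the determinant. We do not determine $\rho^\kappa(4)$ for a fixed finite $\kappa$, nor do we treat $r=2$.

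## 5 Non-Gaussian robustness

In [1] and [23] the innovation law does not move with $n$. We now show that the eigenvalue bound persists in such a setting, even when all moments are finite.

A *fixed scenario* consists of a law $F$ with all moments, and of filters $H_n\to H$ in $\mathcal A_+$ with $HH^*=g_1$ and $H_nH_n^*=g_{2,n}$. The process is $(H,F)$ under $\Pi_1$ and $(H_n,F)$ under $\Pi_2$. We call a sequence of classifiers *non-Gaussian robust with value $x$* if $\Pr(2|1)\to x$ and $\Pr(1|2)\to x$ in every fixed scenario.

**Theorem 4.** *Suppose that Assumption 1 holds.*

(i) *For every sequence of classifiers and every $\varepsilon>0$, there is a fixed scenario in which*

$$\limsup_{n\to\infty}\tfrac12\{\Pr(2|1)+\Pr(1|2)\}\ge\Phi(-\Delta_{\rm eig}/2)-\varepsilon .$$

(ii) *There is a sequence of randomized classifiers that is non-Gaussian robust with value $\Phi(-\Delta_{\rm eig}/2)$.*

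Hence the best value of a robust classifier is exactly $\Phi(-\Delta_{\rm eig}/2)$. The randomization in (ii) only equalizes the errors; the adaptive rule is asymptotically at least as good in every scenario.

**Remark.** Since the $\nu_j$ are continuous, $\Delta_{\rm eig}=0$ if and only if the characteristic polynomial of $g_1(\omega)^{-1}D(\omega)$ is independent of $\omega$. This is therefore the exact condition under which no robust classifier improves on coin tossing.

Also, $\Delta_{\det}=\Delta_{\rm eig}$ if and only if all the differences $\nu_j-\nu_k$ are constant. In that case the classifier of Theorem 2(i) is minimax for every $r>2$ and is a best robust classifier. For $s=1$ the condition is empty and $\Delta_{\det}=\Delta_{\rm eig}=\Delta_{\rm inv}$. So the scalar robustness found in [1] is achieved, with the score function (1), at the best possible value.

## 6 Numerical studies

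Let $g_1=I$, and let $g_{2,n}$ be the spectral density matrix of $e(t)+n^{-1/2}Be(t-1)$. Then $\Lambda=Be^{i\omega}+B'e^{-i\omega}$, and

$$\Delta_0^2=\Delta_{\rm inv}^2=\|B\|_E^2,\qquad \Delta_{\det}^2=(\operatorname{tr}B)^2/s .$$

### 6.1 Example 1: lagged cross-correlation

Let $s=2$, and let the only nonzero entry of $B$ be $B_{12}=\beta$. The eigenvalues of $\Lambda$ are $\pm|\beta|$ at every frequency. Hence $\Delta_{\rm eig}=0$ and $\Delta_\kappa^2=2\beta^2/(2+\kappa)$. Without a bound on the kurtosis, a lagged cross-correlation of order $n^{-1/2}$ cannot be detected in the worst case, however large $\beta$ is.

The obstruction is the non-invertible process $X(t)=(u_1(t-1),u_2(t))'$ with $u(t)$ i.i.d. Its lagged cross-correlation is the contemporaneous correlation of $u_1$ and $u_2$, and the accuracy with which this can be estimated depends on their fourth moments.

### 6.2 Example 2: diagonal moving averages

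For $B=\operatorname{diag}(\beta,0)$ with $\beta>0$, the eigenvalues are $2\beta\max(\cos\omega,0)$ and $2\beta\min(\cos\omega,0)$. For $B=\operatorname{diag}(\beta,-\beta)$ they are $\pm2\beta|\cos\omega|$. Table 1 evaluates Theorem 1 for these matrices. All four cases are equally difficult for Gaussian processes.

Table 1: Limiting minimax misclassification probabilities for $s=2$ and $\|B\|_E=4$.

| $B$ | $\Delta_{\rm eig}^2/\Vert B\Vert_E^2$ | invertible | $r>4$ | $2<r\le4$ |
|---|---|---|---|---|
| $\operatorname{diag}(\beta,\beta)$ | $1$ | 0.023 | 0.023 | 0.023 |
| $\operatorname{diag}(\beta,0)$ | $1-4/\pi^2$ | 0.023 | 0.061 | 0.079 |
| $\operatorname{diag}(\beta,-\beta)$ | $1-8/\pi^2$ | 0.023 | 0.192 | 0.500 |
| Example 1 | $0$ | 0.023 | 0.500 | 0.500 |

## 7 Proofs

Uniform statements are proved by considering an arbitrary sequence of processes from the class, and passing to subsequences when convenient. We call $U\in\mathcal A_+$ *all-pass* if $UU^*=I$.

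### 7.1 Filters

For Hermitian $B\in\mathcal A$ put $B_+=[B]_0/2+\sum_{j\ge1}[B]_je^{ij\omega}$, so that $B=B_++B_+^*$.

**Lemma 1.** *Let $B_n\to B$ in $\mathcal A$, with $B_n$ Hermitian. For large $n$ there is $V_n$ such that $V_n,V_n^{-1}\in\mathcal A_+$,*

$$V_nV_n^*=I+n^{-1/2}B_n,\qquad\text{and}\qquad\sqrt n\,(V_n-I)\to B_+\ \text{ in }\mathcal A .$$

*Proof.* For large $n$, the map $Y\mapsto(n^{-1/2}B_n-YY^*)_+$ is a contraction of the ball of radius $n^{-1/2}(\|B\|_{\mathcal A}+1)$ in $\mathcal A_+$. Its fixed point satisfies $Y+Y^*+YY^*=n^{-1/2}B_n$. Put $V_n=I+Y$, and invert it by the Neumann series. ∎

Let $V_{1,n}=I$, and let $V_{2,n}$ be the factor obtained from $B_n=\Lambda_n$. Every filter in $\mathcal C_{k,n}(r,M)$ can be written as

$$H=GV_{k,n}U,\tag{3}$$

where $U=(GV_{k,n})^{-1}H$ is all-pass and $\|U\|_{\mathcal A}$ is bounded in terms of $M$. If $H$ is invertible, then $U^*=U^{-1}\in\mathcal A_+$, so $U$ is a constant orthogonal matrix.

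For all-pass $U$ define

$$S_U=[U^*\Lambda U]_0,\qquad \Delta^2(U,\kappa)=\frac12\big(\|\Lambda\|^2-\|S_U\|_E^2\big)+\frac{\|S_U\|_E^2}{2+\kappa}.$$

**Lemma 2.**

(i) *For $0\le\kappa<\infty$, $\ \inf_U\Delta(U,\kappa)=\Delta_\kappa$.*

(ii) *For every $\varepsilon>0$ there are all-pass $U_1,U_2$ and real positive definite matrices $S_1,S_2$ such that*

$$\|\Lambda+U_1S_1U_1^*-U_2S_2U_2^*-\Xi_{\det}\|<\varepsilon .$$

*Proof.* Let $W$ be a unitary step function on $(0,\pi)$, extended by $W(-\omega)=\overline{W(\omega)}$. We first show that, up to a scalar function of modulus one, $W$ can be approximated in $\|\cdot\|$ by all-pass filters. Such scalar factors affect neither $W^*\Lambda W$ nor $WSW^*$.

After multiplying each value of $W$ by a scalar, we may assume that $-1$ is never an eigenvalue. Then $K=(I-W)(I+W)^{-1}$ is bounded and skew-Hermitian, and has real Fourier coefficients. Its Fejér means $K_m$ are skew-Hermitian and converge to $K$ in $\|\cdot\|$. The functions $W_m=2(I+K_m)^{-1}-I$ are unitary, and $\|W_m-W\|\le2\|K_m-K\|$. Each $W_m$ is a real rational function of $z=e^{i\omega}$ with no pole on $|z|=1$. Choose a real polynomial $q$, with all zeros in $|z|<1$, such that $qW_m$ has no pole in $|z|<1$. Then $W_m\,q(z)/\{z^{\deg q}q(1/z)\}$ is all-pass, which proves the claim.

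(i) We must show that $\sup_U\|S_U\|_E^2=\sum_j\bar\nu_j^2$. Let $\sigma_1\ge\dots\ge\sigma_s$ be the eigenvalues of $S_U$. The trace of a product of two Hermitian matrices is at most the inner product of their decreasingly ordered eigenvalues (see [5, Chapter III]). Hence

$$\|S_U\|_E^2=\langle U^*\Lambda U,S_U\rangle\le\sum_j\bar\nu_j\sigma_j\le\Big(\sum_j\bar\nu_j^2\Big)^{1/2}\|S_U\|_E .$$

Conversely, approximate $\Lambda$ uniformly on $(0,\pi)$ by a Hermitian step function, and let $W$ diagonalize the latter with decreasing eigenvalues. Since $\Lambda(-\omega)=\overline{\Lambda(\omega)}$, the function $W^*\Lambda W$ is close to $\operatorname{diag}(\nu_1,\dots,\nu_s)$ on $[-\pi,\pi]$. Now approximate $W$ by all-pass filters.

(ii) Approximate $\Lambda-\tau I$ uniformly on $(0,\pi)$ by a traceless Hermitian step function $\Lambda^\flat$. We use the classical representation of a traceless matrix as a commutator. On each step choose a unitary $W_1$ such that $N=W_1^*\Lambda^\flat W_1$ has zero diagonal. To do so, diagonalize $\Lambda^\flat$ and then conjugate by the unitary Fourier matrix.

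Let $P=\operatorname{diag}(1,\dots,s)$, and put $K_{jk}=N_{jk}/(k-j)$ for $j\ne k$ and $K_{jj}=0$. Then $K$ is skew-Hermitian and $KP-PK=N$. With $W_2=W_1\exp(K/c)$ we obtain

$$W_2(cP)W_2^*-W_1(cP)W_1^*=\Lambda^\flat+O(1/c)\qquad(c\to\infty).$$

Fix a large $c>|\bar\tau|$, and put $S_1=cP$ and $S_2=cP+\bar\tau I$. Then $\Lambda+W_1S_1W_1^*-W_2S_2W_2^*$ is close to $(\tau-\bar\tau)I$. Finally, approximate $W_1$ and $W_2$ by all-pass filters. ∎

### 7.2 Upper bounds

For a process $(H,F)$ with fourth moments and a Hermitian $A\in\mathcal A$, put

$$Q(A)=\operatorname{Var}(e'[C]_0e)+2\|C-[C]_0\|^2,\qquad C=H^*AH .$$

This is the asymptotic variance of [14]. We need a version of the limit theorem that is uniform and allows $r\le4$.

In Lemmas 3 and 4, $(H_n,F_n)$ is a sequence with $\|H_n\|_{\mathcal A}\le M$ and $(E|e|^r)^{1/r}\le M$, where $r>2$. The $A_n$ are Hermitian and bounded in $\mathcal A$, and $C_n=H_n^*A_nH_n$.

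**Lemma 3.** *Let $N_n=\sqrt n\,\{J_n(A_n)-\langle A_n,H_nH_n^*\rangle\}$.*

(i) $N_n=o_p(\sqrt n)$.

(ii) *If $[C_n]_0=O(n^{-1/2})$ and $2\|C_n\|^2\to\sigma^2$, then $N_n\xrightarrow{\mathcal L}N(0,\sigma^2)$.*

(iii) *If $r>4$, then $\operatorname{Var}N_n-Q(A_n)\to0$. If also $Q(A_n)\to\sigma^2$, then $N_n\xrightarrow{\mathcal L}N(0,\sigma^2)$.*

*Proof.* We drop the index $n$ from $H$, $A$ and $C$. With $A^\circ_j=\sum_k[A]_{j+kn}$,

$$nJ_n(A)=\sum_{t,u=1}^nX(t)'A^\circ_{t-u}X(u).$$

Define $X^\circ(t)$ like $X(t)$, but with the time indices of the innovations reduced modulo $n$ to $\{1,\dots,n\}$. Then

$$\sum_{t=1}^n\big(E|X(t)-X^\circ(t)|^r\big)^{1/r}\le2M\sum_{t\geq1}\sum_{j\ge t}\|[H]_j\|_E\le2M^2.\tag{4}$$

Replacing $X$ by $X^\circ$ therefore changes $nJ_n(A)$ by a term bounded in $L^{r/2}$.

At $\lambda_t$, the Fourier transform of $X^\circ$ equals $H(\lambda_t)d_e(\lambda_t)$, where $d_e$ is that of $e$. So the new quadratic form is $\sum_{t,u}e(t)'C^\circ_{t-u}e(u)$. Moreover,

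$$\sum_{t,u=1}^n\|C^\circ_{t-u}-[C]_{t-u}\|_E\le\sum_j|j|\,\|[C]_j\|_E=O(1).$$

Since $\operatorname{tr}[C]_0=\langle A,HH^*\rangle$, it follows that

$$N_n=\frac1{\sqrt n}\sum_{t=1}^n\{e(t)'[C]_0e(t)-\operatorname{tr}[C]_0\}+\frac2{\sqrt n}\sum_{j\ge1}\sum_{t=j+1}^ne(t)'[C]_je(t-j)+R_n,$$

where $R_n=O(n^{-1/2})$ in $L^{r/2}$.

The terms of the double sum are uncorrelated, and its variance is $2\|C-[C]_0\|^2+O(1/n)$. Lags $j>L$ contribute $O(L^{-2})$ to this variance. The variables $|e|^2$ are uniformly integrable, so the weak law of large numbers applies to the first sum. This proves (i), and shows that the first sum is $o_p(1)$ in case (ii). In case (iii) the two sums are uncorrelated, which gives the statement on the variance.

It remains to consider the lags $1\le j\le L$, together with the first sum in case (iii). They form an $L$-dependent triangular array with bounded moments of some order greater than two. Indeed, $e(t)'[C]_je(t-j)$ has a bounded $r$-th moment by independence. Such an array is asymptotically normal whenever its normalized variance converges (Berk [4]; a zero limit is trivial). Letting $L\to\infty$ completes the proof. ∎

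**Lemma 4.** *Suppose that $A_n\to A$ in $\mathcal A$ and $H_nH_n^*\to g_1$ uniformly. Put $m_t=\operatorname{tr}[A_n(\lambda_t)I_n(\lambda_t)]$. Then $\max_t|m_t|=o_p(\sqrt n)$, and*

$$\frac1n\sum_{t=1}^nm_t^2\xrightarrow{P}w(A)=\frac1{2\pi}\int_{-\pi}^\pi\big\{\operatorname{tr}[(Ag_1)^2]+(\operatorname{tr}[Ag_1])^2\big\}\,d\omega .$$

*Proof.* Let $c_n=n^{1/r}\log n$. Let $\tilde d$ be the Fourier transform of the centred versions of $e(t)1\{|e(t)|\le c_n\}$. With probability tending to one, none of $e(1),\dots,e(n)$ is truncated. The centring constant is $O(c_n^{1-r})=o(n^{-1/2})$. Together with (4), this gives

$$\max_t|d(\lambda_t)-H_n(\lambda_t)\tilde d(\lambda_t)|=o_p(1).$$

Rosenthal's inequality gives $E|\tilde d(\lambda_t)|^6=O(1+c_n^4/n^2)=O(1)$. Hence $\max_t|m_t|=O_p(n^{1/3})$, and we may replace $m_t$ by $\tilde d(\lambda_t)^*C_n(\lambda_t)\tilde d(\lambda_t)$ in the average of squares.

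We now argue as Freedman and Lane [10]. Consider pairs $(t,u)$ for which none of $2t$, $2u$, $t\pm u$ is a multiple of $n$; this excludes only $O(n)$ pairs. By Lindeberg's theorem, $(\tilde d(\lambda_t),\tilde d(\lambda_u))$ converges in law, uniformly over these pairs, to two independent standard complex normal vectors.

A mean and variance calculation then gives the law of large numbers for $\min\{(\tilde d^*C_n\tilde d)^2,K\}$, for each fixed $K$. The bound on sixth moments allows $K\to\infty$. Finally, a standard complex normal vector $\zeta$ satisfies $E(\zeta^*C\zeta)^2=\operatorname{tr}[C^2]+(\operatorname{tr}C)^2$. ∎

*Proof of Theorem 2.* Let $A(\theta)=-\partial f^{-1}/\partial\theta$. This is a smooth $\mathcal A$-valued function near $0$, with $A(0)=G^{-*}\Xi G^{-1}$. Put $a=\|\Xi\|^2=2\Delta^2$, where $\Delta$ is $\Delta_{\det}$ or $\Delta_{\rm inv}$. In both cases $\Xi$ is an orthogonal projection of $\Lambda$, so $\langle\Xi,\Lambda\rangle=a$. Thus

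$$\langle A(0),g_1\rangle=0,\qquad\sqrt n\,\langle A(0),g_{2,n}\rangle\to a .$$

Next, $(I+\theta Z)^{-1}Z$ has zero constant coefficient, so

$$\langle A(\theta),f(\theta)\rangle=2\operatorname{tr}[(I+\theta Z)^{-1}Z]_0=0 .$$

Differentiation at $\theta=0$ gives $\langle\dot A(0),g_1\rangle=-a$. By Lemma 3(i), under either category,

$$\sqrt n\,J_n(A(\theta_n))=Y_n-a+o_p(1),\qquad Y_n:=\sqrt n\,J_n(A(0)).$$

By (3), $H^*A(0)H=U^*\Xi U+O(n^{-1/2})$ in $\mathcal A$. In case (i), $U^*\Xi U=\Xi$. In case (ii), $U$ is constant. In both cases $U^*\Xi U$ has zero constant coefficient and squared norm $a$. Lemma 3(ii) now shows that

$$Y_n\xrightarrow{\mathcal L}N(0,2a)\ \text{ under }\Pi_1,\qquad Y_n\xrightarrow{\mathcal L}N(a,2a)\ \text{ under }\Pi_2 .$$

Let $\theta$ be $0$ or $\theta_n$, let $m_t=\operatorname{tr}[A(\theta)I_n](\lambda_t)$, and put $w=w(A(0))\ge a>0$. By Lemma 4, uniformly for bounded $x$,

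$$\sum_t\log(1+xm_t/\sqrt n)=x\sqrt n\,J_n(A(\theta))-\tfrac12wx^2+o_p(1).$$

The left side is concave, so it has an interior maximum with probability tending to one. By Lagrange duality this maximum is $-\log R(\theta)$ (cf. [13]). Hence $-2\log R(\theta)=nJ_n(A(\theta))^2/w+o_p(1)$, and

$$n\,ELR(0:\theta_n)=\frac{(Y_n-a)^2-Y_n^2}{w}+o_p(1)=\frac{a(a-2Y_n)}{w}+o_p(1).$$

Both misclassification probabilities therefore tend to $\Phi(-a/(2\sqrt{2a}))=\Phi(-\Delta/2)$. ∎

*Proof of Theorem 3.* Fix $r>4$, $M$ and $\varepsilon\in(0,1)$. We first choose $L,\eta,b$ independently of $n$.

For a process of the form (3), with $\kappa=\kappa(F)$, put

$$C^\sharp=\frac12(U^*\Lambda U-S_U)+\frac{S_U}{2+\kappa},\qquad A^\sharp=G^{-*}UC^\sharp U^*G^{-1}.$$

Then $\langle A^\sharp,D\rangle=\Delta^2(U,\kappa)$. Since $H^*A^\sharp H=C^\sharp+O(n^{-1/2})$, the definition of $\kappa(F)$ gives $Q(A^\sharp)\le\Delta^2(U,\kappa)+o(1)$.

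Uniformly over the class, $A^\sharp$ is bounded in $\mathcal A$, and $Q(A)$ is at most a constant times $\|A\|^2$. Truncate the Fourier series of $A^\sharp$ and use Lemma 2(i). This gives $L$ and $\eta$ such that, for all large $n$ and all processes in the class,

$$\max_{A\in\mathcal T_L}\{2\langle A,D\rangle-Q(A)-3\eta\|A\|^2\}\ge\Delta_{\kappa(F)}^2-\varepsilon.\tag{5}$$

We take $L$ so large that $D$ is not orthogonal to $\mathcal T_L$. Put $Q_b(A)=b\operatorname{Var}J_b(A)$. By Lemma 3(iii), we can choose $b$ such that, throughout the class,

$$|Q_b(A)-Q(A)|\le\varepsilon\eta\|A\|^2\qquad(A\in\mathcal T_L).\tag{6}$$

Take any sequence of processes from one of the two classes. Along a subsequence, $\kappa(F)$ converges to some $\kappa$, and the forms $Q$ and $Q_b$ converge on $\mathcal T_L$. We denote their limits by the same symbols.

We claim that $\hat Q\to Q_b$ in probability. Truncating the filter at lag $K$ changes each block statistic by $O(1/K)$ in $L^2$. After truncation the block statistics are finitely dependent, and have bounded moments of order $r/2>2$. So the weak law applies to them and to their products, and the claim follows by letting $K\to\infty$.

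Consequently $\hat A$ converges in probability to the maximizer $A_\infty$ of $2\langle A,D\rangle-Q_b(A)-2\eta\|A\|^2$. The maximum value is

$$\delta^2=\langle A_\infty,D\rangle=Q_b(A_\infty)+2\eta\|A_\infty\|^2>0 .$$

By (5) and (6),

$$\delta^2\ge\Delta_\kappa^2-\varepsilon,\qquad Q(A_\infty)+\eta\|A_\infty\|^2\le\delta^2.\tag{7}$$

Apply Lemma 3(iii) to $A_\infty$ and to a basis of $\mathcal T_L$. Under $\Pi_k$ we obtain

$$T_n\xrightarrow{\mathcal L}N(k-1,v),\qquad v=Q(A_\infty)/\delta^4\le\delta^{-2}.\tag{8}$$

The limiting misclassification probability is thus at most $\Phi(-\delta/2)\le\Phi(-\Delta_\kappa/2)+\sqrt\varepsilon$.

Finally, carry out this construction for $(r,M,\varepsilon)=(4+1/i,\,i,\,1/i)$, $i=2,3,\dots$. These classes increase, and each class with $r>4$ is contained in one of them. Choose $n_i\uparrow\infty$ so that the $i$-th rule exceeds the asserted bound by at most $2/\sqrt i$, on the $i$-th classes, for all $n\ge n_i$. Use the $i$-th rule for $n_i\le n<n_{i+1}$. ∎

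### 7.3 Lower bounds

We use the following smoothing inequality for the total variation distance. If $\zeta$ is a normal vector with covariance matrix at least $cI$, independent of $(Y,\xi)$, then

$$d_{TV}(\zeta+Y+\xi,\ \zeta+Y)\le c^{-1/2}E|\xi|.\tag{9}$$

It follows by conditioning on $(Y,\xi)$, and does not involve the dimension.

**Lemma 5.** *For $u$ near $0$, let $F_u$ be a finite mixture of centred nondegenerate normal laws with overall covariance matrix $I$. Suppose that the weights are positive, and that the weights and component covariance matrices are smooth in $u$. Let $H_n$ be bounded in $\mathcal A_+$ with $H_nH_n^*\ge cI$, $c>0$, and let $B$ and $V_n$ be as in Lemma 1. If the process is $(H_n,F_0)$ under $\Pi_1$ and $(H_nV_n,F_{1/\sqrt n})$ under $\Pi_2$, then every sequence of classifiers satisfies*

$$\liminf_{n\to\infty}\tfrac12\{\Pr(2|1)+\Pr(1|2)\}\ge\Phi(-\Delta/2),\qquad\Delta^2=E\psi^2+\sum_{j\ge1}\operatorname{tr}\big([B]_j'\,\mathcal J\,[B]_j\big).$$

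*Here $\mathcal J$ is the Fisher information matrix of $F_0$ for location, and $\psi$ is the score at $u=0$ of the law of $(I+u[B]_0/2)e$ with $e\sim F_u$. In particular, if every $F_u$ is standard normal, then $\Delta^2=\|B\|^2/2$.*

*Proof.* We first remove the remote past. Let $m=\lfloor\sqrt n\rfloor$. Under either category, write the observed vector as $T\mathbf e+\xi$, where $\mathbf e$ collects the innovations at times $-m<t\le n$. If $H$ is the filter concerned, then

$$E|\xi|^2\le\sum_{j>m}j\,\|[H]_j\|_E^2=O(1/m).$$

Therefore $TT'\ge(c/2)I$ for large $n$. Each innovation is the sum of an $N(0,c_0I)$ vector and an independent vector, for a fixed $c_0>0$. By (9), dropping $\xi$ changes the law of the observations by $o(1)$ in total variation.

After this, the observations are the same linear function, determined by $H_n$, of vectors $y(t)$, $-m<t\le n$. Under $\Pi_1$, $y(t)=e(t)$. Under $\Pi_2$, $y(t)=\sum_{j=0}^{t+m-1}[V_n]_je(t-j)$. It suffices to treat classifiers that observe the $y(t)$.

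Let $\ell(y;\alpha)$, with $\alpha=(C,u)$, be the log density of $(I+C)e$ for $e\sim F_u$. Put $\alpha_n=([V_n]_0-I,\ n^{-1/2})$, so that $\sqrt n\,\alpha_n\to h=([B]_0/2,1)$. Write $[V_n]_0V_n^{-1}=I-n^{-1/2}\Gamma_n$. Then $[\Gamma_n]_0=0$, and $\Gamma_n\to\sum_{j\ge1}[B]_je^{ij\omega}$ in $\mathcal A$. The log likelihood ratio of the $y(t)$ is

$$\mathcal L_n=\sum_{-m<t\le n}\big\{\ell(y(t)-n^{-1/2}\gamma_n(t);\alpha_n)-\ell(y(t);0)\big\},\qquad\gamma_n(t)=\sum_{j=1}^{t+m-1}[\Gamma_n]_j\,y(t-j).$$

A derivative of order $k$ of a weighted mixture component is at most a constant times $(1+|y|)^{2k}$ times that component. Hence the derivatives of $\ell$ in $(y,\alpha)$ of orders one to three are $O((1+|y|)^6)$, uniformly for $\alpha$ near $0$. Under $\Pi_1$, all moments of $y(t)$ and $\gamma_n(t)$ are bounded. Taylor's formula gives

$$\mathcal L_n=\frac1{\sqrt n}\sum_tx_t'\nabla\ell(y(t);0)+\frac1{2n}\sum_tx_t'\nabla^2\ell(y(t);0)\,x_t+o_p(1),$$

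where $x_t=(-\gamma_n(t),\sqrt n\,\alpha_n)$.

We may replace $x_t$ by the stationary vector $(-\sum_{j\ge1}[B]_je(t-j),\,h)$. The error is $o(1)$ in $L^2$ for the first sum, whose terms are martingale differences, and $o(1)$ in $L^1$ for the second. The first sum then has stationary ergodic martingale differences. Their variance is $\Delta^2$, since the cross term has mean zero. So it converges in law to $N(0,\Delta^2)$ (Billingsley [6]). By the ergodic theorem and the information identity, the second term tends to $-\Delta^2/2$.

By the Neyman–Pearson lemma, the sum of the two errors is at least $E\min(1,e^{\mathcal L_n})$ under $\Pi_1$, and this tends to $2\Phi(-\Delta/2)$. In the normal case, $\mathcal J=I$ and $E\psi^2=\|[B]_0\|_E^2/2$. ∎

**Lemma 6.** *Let $U$ be all-pass, $0\le\kappa<\infty$ and $\varepsilon>0$. There are $\vartheta_0>0$, laws $F_\vartheta$ $(|\vartheta|\le2\vartheta_0)$, and filters $H_n\to H$ in $\mathcal A_+$ with the following properties.*

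(a) *$HH^*=g_1$ and $H_nH_n^*=g_{2,n}$. If $U=I$, these filters are invertible.*

(b) *$\kappa(F_\vartheta)\le\kappa$, and each moment of $F_\vartheta$ is bounded in $\vartheta$.*

(c) *Let $|\vartheta|\le\vartheta_0$. For $(H,F_\vartheta)$ against $(H_n,F_{\vartheta+1/\sqrt n})$, every sequence of classifiers satisfies*

$$\liminf_{n\to\infty}\tfrac12\{\Pr(2|1)+\Pr(1|2)\}\ge\Phi(-\Delta(U,\kappa)/2)-\varepsilon .$$

*Proof.* Multiplying $U$ on the right by a constant orthogonal matrix, we may assume that $S=S_U$ is diagonal. This does not change $\Delta(U,\kappa)$. Let $H=GU$ and $H_n=HV_n$, where $V_n$ comes from Lemma 1 with $B_n=U^*\Lambda_nU$. Then (a) holds.

If $\kappa=0$, let $\kappa_0=0$ and let $p$ be the standard normal density. Otherwise take $0<\kappa_0<\kappa$ and $0<x<1$. Let $p$ be the mixture of the laws $N(0,\sigma^2)$, where $\sigma^2$ has mean one and takes the two values $1-x$ and $1+\kappa_0/(3x)$. Then $p$ has variance one and fourth cumulant $\kappa_0$. By convexity of the Fisher information, its information $\iota$ for location satisfies $1\le\iota\le E\sigma^{-2}\le(1-x)^{-1}$.

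Let $F_\vartheta$ have independent components. The $j$-th component is drawn from the density proportional to

$$p(y)\exp\{\vartheta S_{jj}\,y^2/(2+\kappa_0)\}$$

and is then rescaled to unit variance. For small $\vartheta$ this is a smooth family of normal mixtures, as required in Lemma 5.

For independent standardized components with fourth cumulants $\kappa_j$,

$$\operatorname{Var}(e'Ce)=2\|C\|_E^2+\sum_j\kappa_jC_{jj}^2 .$$

So (b) follows by continuity when $\kappa>0$. When $\kappa=0$, every $F_\vartheta$ is normal.

Apply Lemma 5 to the family $u\mapsto F_{\vartheta+u}$. The resulting distance $\Delta(\vartheta)$ is continuous in $\vartheta$, by dominated convergence. To compute $\Delta(0)$, note that the $j$-th component of $F_u$ has variance $1+uS_{jj}+O(u^2)$ before rescaling. Multiplication by $I+uS/2$ thus undoes the rescaling up to $O(u^2)$. It follows that $\psi=\sum_jS_{jj}(y_j^2-1)/(2+\kappa_0)$, and

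$$\Delta(0)^2=\frac{\|S\|_E^2}{2+\kappa_0}+\frac\iota2\big(\|\Lambda\|^2-\|S\|_E^2\big).$$

Choosing $\kappa_0$ close to $\kappa$, then $x$ small, and then $\vartheta_0$ small, we obtain (c). ∎

*Proof of Theorem 1.* The upper bounds hold for every $M$, by Theorems 2 and 3. When the distance concerned is zero, a coin toss gives the upper bound.

*Lower bounds in* (i) *and* (ii). The two processes of Lemma 6 with $\vartheta=0$ lie in the relevant classes for all large $M$ and $n$. Lemma 2(i) then gives the lower bound for $\rho^\kappa(r)$. Letting $\kappa\to\infty$ gives the lower bound for $\rho(r)$. For (i), take $U=I$ and note that $\Delta(I,\kappa)\to\Delta_{\rm inv}$ as $\kappa\to\infty$.

*Lower bound in* (iii). The classes decrease as $r$ increases, so it is enough to treat $r=4$. Fix $\varepsilon,\eta>0$, and take $U_k,S_k$ from Lemma 2(ii). Under $\Pi_k$ use the filter $GV_{k,n}U_k$ and the innovations

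$$e(t)=(I-n^{-1/2}S_k)^{1/2}\zeta(t)+\beta(t)\,(\sqrt n/\eta)^{1/2}S_k^{1/2}\tilde\zeta(t).\tag{10}$$

Here $\zeta(t)$ and $\tilde\zeta(t)$ are standard normal, $\beta(t)$ is Bernoulli with mean $\eta/n$, and all these variables are independent. The covariance matrix of $e(t)$ is exactly $I$. The last term in (10) has fourth moment $\eta^{-1}E|S_k^{1/2}\tilde\zeta|^4$. So the process belongs to $\mathcal C_{k,n}(4,M)$ for large $n$, with $M$ depending on $\varepsilon$ and $\eta$ but not on $n$.

Let $X^{(k)}$ be the Gaussian process generated by the first term of (10). With probability at least $1-2\eta$, we have $\beta(t)=0$ for all $-n<t\le n$. The terms involving $\beta(t)$ with $t\le-n$ contribute a vector $\xi$ with $E|\xi|^2=O(1/n)$ to the sample. By (9), the law of the sample is within $2\eta+o(1)$ in total variation of that of $X^{(k)}(1),\dots,X^{(k)}(n)$.

The spectral density matrix of $X^{(k)}$ is $G(I+n^{-1/2}\Lambda^{(k)}_n)G^*$, where

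$$\Lambda_n^{(1)}=-U_1S_1U_1^*,\qquad\Lambda_n^{(2)}=\Lambda_n-V_{2,n}U_2S_2U_2^*V_{2,n}^* .$$

By Lemma 1, the first of these spectral density matrices equals $K_nK_n^*$, with $K_n\to G$ and $K_n^{-1}\to G^{-1}$ in $\mathcal A_+$. The second then equals $K_n(I+n^{-1/2}B_n)K_n^*$, where

$$B_n\to B=\Lambda+U_1S_1U_1^*-U_2S_2U_2^* .$$

By Lemma 2(ii), $\|B\|/\sqrt2\le\Delta_{\det}+\varepsilon$. A centred Gaussian process is determined by its spectral density matrix, so the normal case of Lemma 5 applies. It yields

$$\liminf_{n\to\infty}\rho_n(4,M)\ge\Phi\big(-(\Delta_{\det}+\varepsilon)/2\big)-2\eta .$$

Since $\varepsilon$ and $\eta$ are arbitrary, the proof is complete. ∎

*Proof of Theorem 4.* (i) We use the averaging argument familiar from the theory of superefficiency (cf. Bahadur [2]). By Lemma 2(i), we can choose $\kappa$ and $U$ so that Lemma 6(c) holds with the right side $c=\Phi(-\Delta_{\rm eig}/2)-\varepsilon$.

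Let $p_n(\vartheta)$ be $\Pr(2|1)$ for $(H,F_\vartheta)$, and let $q_n(\vartheta)$ be $\Pr(1|2)$ for $(H_n,F_\vartheta)$. Shifting the argument of $q_n$ by $n^{-1/2}$ changes its integral over $[0,\vartheta_0]$ by at most $n^{-1/2}$. Two applications of Fatou's lemma give

$$\int_0^{\vartheta_0}\limsup_n\frac{p_n(\vartheta)+q_n(\vartheta)}2\,d\vartheta\ \ge\ \liminf_n\int_0^{\vartheta_0}\frac{p_n(\vartheta)+q_n(\vartheta+n^{-1/2})}2\,d\vartheta\ \ge\ c\,\vartheta_0 .$$

So the integrand on the left is at least $c$ for some $\vartheta$. The triple $(F_\vartheta,H,H_n)$ is the required scenario.

(ii) If $\Delta_{\rm eig}=0$, toss a coin. Otherwise put $\hat v=\hat Q(\hat A)/\langle\hat A,D\rangle^2$. Select $\Pi_2$ when

$$T_n+\{\max(\Delta_{\rm eig}^{-2}-\hat v,\,0)\}^{1/2}\zeta>1/2,$$

where $\zeta$ is an independent standard normal variable.

Return to the proof of Theorem 3, with $\varepsilon<\Delta_{\rm eig}^2/2$. By (6) and (7), $\hat v$ converges in probability to a number $v'$ with $|v'-v|\le\varepsilon/\delta^2$. By (8), the modified statistic is asymptotically normal with mean $k-1$ and variance

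$$\max\big(v,\ \Delta_{\rm eig}^{-2}+v-v'\big).$$

Since $v\le\delta^{-2}\le(\Delta_{\rm eig}^2-\varepsilon)^{-1}$, this variance is $\Delta_{\rm eig}^{-2}+O(\varepsilon)$, with a constant depending only on $\Delta_{\rm eig}$. The diagonal choice of $L_n,b_n,\eta_n$ used for Theorem 3 then makes both errors converge to $\Phi(-\Delta_{\rm eig}/2)$, uniformly over each class with $r>4$. Every fixed scenario lies in such a class. ∎
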